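\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{Ansatz spaces for matrix polynomials in orthogonal bases via division with remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P(\lambda)$ be a real square matrix polynomial of degree $k \geq 2$, regular or singular, written in a basis that obeys a three-term recurrence. Fa\ss bender and Saltenberger showed that the ansatz space $\mathbb{M}_1(P)$ consists of the products $[\, v \otimes I_n \;\; B \,]F_\Phi^P(\lambda)$, where $F_\Phi^P(\lambda)$ is the comrade pencil of $P(\lambda)$. We prove both directions of this theorem at once, by a single division with remainder. The divisor is the pencil of the recurrence itself. The ansatz equation prescribes the remainder and the first block column of the quotient, and the rest of the quotient is the free matrix $B$. Division by the same pencil constructs the double ansatz space and shows that its members are block-symmetric. These arguments hold for degree-graded bases over any field. For real three-term bases we also deduce the known linearization conditions and give a short proof of the eigenvalue exclusion theorem.
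\end{abstract}

\end{frontmatter}

\section{Introduction}

Mackey, Mackey, Mehl and Mehrmann \cite{MMMM} proposed to look for linearizations of a matrix polynomial among the solutions of a linear ansatz equation. For a real $n \times n$ matrix polynomial $P(\lambda) = \sum_{i=0}^k P_i \phi_i(\lambda)$ of degree $k \geq 2$ in an orthogonal basis, the equation is
\[
\Lc(\lambda)\big(\Phi_k(\lambda) \otimes I_n\big) = v \otimes P(\lambda), \qquad \Phi_k = [\, \phi_{k-1} \; \cdots \; \phi_0 \,]^T .
\]
The pencils that solve it for some $v \in \R^k$ form the space $\mathbb{M}_1(P)$. The main theorem of Fa\ss bender and Saltenberger \cite[Thm.~1]{FS}, on which the rest of their paper is built, identifies these pencils as the products $[\, v \otimes I_n \;\; B \,]F_\Phi^P(\lambda)$. Here $B$ is an arbitrary constant matrix and $F_\Phi^P(\lambda)$ is one fixed pencil. The theorem has since been used to linearize rational matrices \cite{DMQ}. The purpose of this paper is to simplify its proof.

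The proof in \cite{FS} first checks that the products solve the equation. For the converse it finds the first block column of the leading coefficient of $\Lc(\lambda)$ by a degree argument, builds a comparison pencil, shows that the difference of the two pencils is constant, and shows that this constant is zero. A second route is to determine the solutions of the homogeneous equation and add a particular solution. For the monomial basis the homogeneous equation is solved in \cite[Lem.~2]{FSK}, again with a comparison pencil, and in the proof of \cite[Thm.~2.5]{BDPSZ}, block by block. A third route, the closest to ours, compares coefficients by means of the column shifted sum; see \cite[Lem.~3.4, Thm.~3.5]{MMMM} and, for general bases, \cite[Sec.~2]{NNT}. It gives a linear system coupling the two coefficients of $\Lc(\lambda) = X\lambda + Y$. That system must still be solved, and its solutions must be factored.

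We describe a pencil by its quotient and remainder on division by a fixed pencil $T(\lambda)$, in place of $X$ and $Y$. In these coordinates the ansatz equation is already in solved form. No comparison pencil, homogeneous equation or dimension count is needed, and the two implications are not treated separately. The earlier proofs are elementary too, so the gain lies in the steps removed. It is larger for the double ansatz space, where one long division replaces the induction and the block recursions of \cite[Secs.~6, 7]{FS}.

The ingredients are classical. Division of matrix polynomials is treated in \cite[Ch.~IV]{Gan}. The pencil $T(\lambda)$ is the tridiagonal form of the recurrence familiar from Gaussian quadrature \cite{GW}, and altering one of its rows is the standard construction of comrade matrices \cite{Bar,ACL}. We are not aware of an earlier use of this division to solve the ansatz equation. The theorems below are known, and our contribution concerns their proofs.

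Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the complete proof of the main theorem, and the later sections are applications. Section~\ref{sec:lin} derives the linearization conditions, Section~\ref{sec:double} treats the double ansatz space, and Section~\ref{sec:excl} proves the eigenvalue exclusion theorem. Degree-graded bases are considered in Section~\ref{sec:other}, and Section~\ref{sec:concl} concludes. No proof relies on a cited result.

\section{Preliminaries and Notation}\label{sec:prelim}

As in \cite{FS}, an orthogonal basis is any sequence of real polynomials with $\phi_{-1} = 0$, $\phi_0 = 1$ and
\begin{equation}\label{eq:rec}
\alpha_j \phi_{j+1}(\lambda) = (\lambda - \beta_j)\phi_j(\lambda) - \gamma_j \phi_{j-1}(\lambda), \qquad \alpha_j \neq 0, \quad j \geq 0 .
\end{equation}
Thus $\phi_j$ has degree $j$. Until Section~\ref{sec:other} we fix such a basis and a matrix polynomial
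\[
P(\lambda) = \sum_{i=0}^k P_i \phi_i(\lambda), \qquad P_i \in \R^{n \times n}, \quad P_k \neq 0, \quad k \geq 2 .
\]
It may be regular ($\det P \not\equiv 0$) or singular. We abbreviate
\[
\Psi(\lambda) = \Phi_k(\lambda) \otimes I_n, \qquad R_P = [\, P_{k-1} \;\; \cdots \;\; P_1 \;\; P_0 \,],
\]
and often omit the argument $\lambda$.

A pencil is a matrix polynomial of degree at most one. A square matrix polynomial is unimodular if its determinant is a nonzero constant. A $kn \times kn$ pencil $\Lc$ is a linearization of $P$ if $U \Lc V = \operatorname{diag}(P, I_{(k-1)n})$ for some unimodular $U$ and $V$. It is a strong linearization if, in addition, $\operatorname{rev}_1 \Lc$ is a linearization of $\operatorname{rev}_k P$, where $\operatorname{rev}_d Q(\lambda) = \lambda^d Q(1/\lambda)$. For a matrix $Z$ partitioned into $n \times n$ blocks $Z_{ij}$, the block-transpose $Z^{\Bc}$ has $Z_{ji}$ in position $(i,j)$. We call $Z$ block-symmetric if $Z^{\Bc} = Z$.

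\section{Generalized Ansatz Spaces}\label{sec:main}

A real $kn \times kn$ pencil $\Lc$ belongs to $\mathbb{M}_1(P)$, with ansatz vector $v \in \R^k$, if
\begin{equation}\label{eq:ansatz}
\Lc(\lambda)\Psi(\lambda) = v \otimes P(\lambda).
\end{equation}
Write the relations (\ref{eq:rec}) for $j = k-1, \ldots, 0$ as the block rows of a square pencil,
\[
T(\lambda) = \begin{bmatrix} t(\lambda) \\ M(\lambda) \end{bmatrix} =
\left[\begin{array}{ccccc}
\frac{\lambda - \beta_{k-1}}{\alpha_{k-1}} & -\frac{\gamma_{k-1}}{\alpha_{k-1}} & & & \\[4pt] \hline
-\alpha_{k-2} & \lambda - \beta_{k-2} & -\gamma_{k-2} & & \\
 & \ddots & \ddots & \ddots & \\
 & & -\alpha_1 & \lambda - \beta_1 & -\gamma_1 \\
 & & & -\alpha_0 & \lambda - \beta_0
\end{array}\right] \otimes I_n ,
\]
where $t$ is the first block row. They say that
\begin{equation}\label{eq:T}
t\Psi = \phi_k I_n, \qquad M\Psi = 0 .
\end{equation}
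The leading coefficient of $T$ is the invertible matrix $D = \operatorname{diag}(\alpha_{k-1}^{-1} I_n, I_{(k-1)n})$. The comrade pencil, called the anchor pencil in \cite{FS}, is
\begin{equation}\label{eq:F}
F = F_\Phi^P = \begin{bmatrix} m \\ M \end{bmatrix}, \qquad m = P_k\, t + R_P .
\end{equation}
Written out, $m = \big[\, \frac{\lambda - \beta_{k-1}}{\alpha_{k-1}} P_k + P_{k-1} \;\;\; P_{k-2} - \frac{\gamma_{k-1}}{\alpha_{k-1}} P_k \;\;\; P_{k-3} \; \cdots \; P_0 \,\big]$, which is the form given there.

\begin{theorem}[Characterization of $\mathbb{M}_1(P)$]\label{thm:main}
Let $P$ be regular or singular of degree $k \geq 2$, and let $v \in \R^k$. A real $kn \times kn$ pencil $\Lc$ satisfies (\ref{eq:ansatz}) if and only if there is a matrix $B \in \R^{kn \times (k-1)n}$ with
\begin{equation}\label{eq:char}
\Lc(\lambda) = [\, v \otimes I_n \;\; B \,]\, F_\Phi^P(\lambda).
\end{equation}
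\end{theorem}

\begin{proof}
Divide $\Lc = X\lambda + Y$ by $T$. Since $D$ is invertible, there are unique constant matrices $A$, $B$, $R$, where $A$ has $n$ columns, such that
\[
\Lc = [\, A \;\; B \,]\, T + R = At + BM + R,
\]
namely $[\, A \;\; B \,] = XD^{-1}$. By (\ref{eq:T}), the two sides of (\ref{eq:ansatz}) are
\[
A\,\phi_k + R\,\Psi \qquad \text{and} \qquad (v \otimes P_k)\,\phi_k + (v \otimes R_P)\,\Psi .
\]
These are expansions in the basis $\phi_k, \ldots, \phi_0$. They agree if and only if $A = v \otimes P_k$ and $R = v \otimes R_P$, that is, if and only if
\[
\Lc = v \otimes (P_k\, t + R_P) + BM = [\, v \otimes I_n \;\; B \,]\, F . \qedhere
\]
\end{proof}

The proof shows that $B$ is unique and consists of the last $(k-1)n$ columns of $X$. The vector $v$ is unique as well, because $P_k \neq 0$. The reason for dividing by $T$ and not by $F$ is that the leading coefficient of $F$ contains $P_k$, which may be singular.

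The space $\mathbb{M}_2(P)$ consists of the real $kn \times kn$ pencils that satisfy
\begin{equation}\label{eq:ansatz2}
\Psi(\lambda)^T \Lc(\lambda) = w^T \otimes P(\lambda)
\end{equation}
for some $w \in \R^k$. Transposition turns (\ref{eq:ansatz2}) into (\ref{eq:ansatz}) for $\Lc^T$ and $P^T$, and $(F_\Phi^{P^T})^T = F^{\Bc}$. This gives \cite[Thm.~2, Cor.~1]{FS}.

\begin{corollary}[Characterization of $\mathbb{M}_2(P)$]\label{cor:M2}
A real $kn \times kn$ pencil $\Lc$ satisfies (\ref{eq:ansatz2}) if and only if
\[
\Lc = F^{\Bc} \begin{bmatrix} w^T \otimes I_n \\ C \end{bmatrix}
\]
for some $C \in \R^{(k-1)n \times kn}$. Both $\mathbb{M}_1(P)$ and $\mathbb{M}_2(P)$ have dimension $k(k-1)n^2 + k$.
\end{corollary}

\section{Linearization Conditions}\label{sec:lin}

The following fact is quoted in \cite{FS} from \cite{ACL,DDM}. We obtain it from Theorem~\ref{thm:main} and the change of basis used in \cite{DDM,NNT}.

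\begin{proposition}\label{prop:F}
The pencil $F$ is a strong linearization of $P$.
\end{proposition}

\begin{proof}
Consider first the monomial basis, for which the argument is classical. Let $E$ consist of the first $(k-1)n$ columns of $I_{kn}$. The last block of $\Psi$ is $I_n$, so $[\, \Psi \;\; E \,]$ is unimodular, and
\[
F\, [\, \Psi \;\; E \,] = \begin{bmatrix} P & mE \\ 0 & ME \end{bmatrix} .
\]
Here $ME$ is triangular with nonzero constant diagonal, so unimodular row operations lead to $\operatorname{diag}(P, I)$. The same computation applies to $\operatorname{rev}_1 F$, $\operatorname{rev}_{k-1}\Psi$ and $\operatorname{rev}_k P$, with $E$ the last $(k-1)n$ columns of $I_{kn}$.

In general $\Phi_k = S\,[\, \lambda^{k-1} \; \cdots \; \lambda \;\; 1 \,]^T$ with $S$ upper triangular and invertible. Then $F(S \otimes I_n)$ solves the monomial ansatz equation with $v = e_1$. By Theorem~\ref{thm:main} it equals $[\, e_1 \otimes I_n \;\; B \,]F_\Lambda$, where $F_\Lambda$ is the pencil (\ref{eq:F}) for $P$ in the monomial basis and $B$ consists of the last $(k-1)n$ columns of $\operatorname{diag}(\alpha_{k-1}^{-1}P_k, I)(S \otimes I_n)$. So $[\, e_1 \otimes I_n \;\; B \,]$ is upper triangular with nonzero diagonal. Hence $F$ and $F_\Lambda$ differ by constant invertible factors, and such factors preserve strong linearizations.
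\end{proof}

The rank condition of \cite[Cor.~2, Thm.~3]{FS} now follows as it does there.

\begin{theorem}[Strong Linearization Theorem]\label{thm:lin}
Let $\Lc = WF \in \mathbb{M}_1(P)$ with $W = [\, v \otimes I_n \;\; B \,]$. Each of the following statements implies the next, and for regular $P$ all four are equivalent:
\begin{enumerate}
\item $W$ is invertible.
\item $\Lc$ is a strong linearization of $P$.
\item $\Lc$ is a linearization of $P$.
\item $\Lc$ is regular or $P$ is singular.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:F} gives the first implication, and the next two follow from the definitions. If $P$ is regular, the last statement says that $\det W \det F \not\equiv 0$, which implies the first.
\end{proof}

To treat finite and infinite eigenvalues together, put $\C_\infty = \C \cup \{\infty\}$. The value at $\infty$ of a pencil, of $\Phi_k$ and of $P$ means the coefficient of $\lambda$, $\lambda^{k-1}$ and $\lambda^k$, respectively. The identities (\ref{eq:ansatz}), (\ref{eq:char}), (\ref{eq:ansatz2}), $M\Psi = 0$ and $m\Psi = P$ may then be evaluated at every $z \in \C_\infty$, and $\Phi_k(z) \neq 0$.

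The matrix $M(z)$ always has full row rank. Indeed, for finite $z$ its first $(k-1)n$ columns form a triangular matrix with diagonal entries $-\alpha_j$, and $M(\infty) = [\, 0 \;\; I \,]$. Its kernel is therefore the $n$-dimensional range of $\Psi(z)$, and
\begin{equation}\label{eq:ker}
\ker F(z) = \{\, \Phi_k(z) \otimes x \mid x \in \C^n, \ P(z)x = 0 \,\}, \qquad z \in \C_\infty .
\end{equation}

\begin{proposition}[Eigenvector Exclusion]\label{prop:left}
Let $\Lc = WF$ be as in Theorem~\ref{thm:lin}. Let $z \in \C_\infty$ and $u \in \C^{kn}$, or let $z$ be the indeterminate $\lambda$ and $u \in \R(\lambda)^{kn}$. Then
\[
u^T W = 0 \quad \Longleftrightarrow \quad u^T(v \otimes I_n) = 0 \ \text{ and } \ u^T \Lc(z) = 0 .
\]
\end{proposition}

\begin{proof}
If $u^T(v \otimes I_n) = 0$, then $u^T\Lc(z) = u^T B M(z)$. As $M(z)$ has full row rank, this vanishes exactly when $u^T B = 0$.
\end{proof}

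Thus, for any one $z$, the matrix $W$ is invertible if and only if $u^T(v \otimes I_n) \neq 0$ for all nonzero left null vectors $u$ of $\Lc(z)$. This is the common argument behind \cite[Thms.~4, 8]{FS}.

\section{The Double Ansatz Space and Block-Symmetry}\label{sec:double}

Let $\mathbb{DM}(P) = \mathbb{M}_1(P) \cap \mathbb{M}_2(P)$. The next theorem collects \cite[Thm.~6, Cors.~6, 7]{FS}; the monomial case is due to \cite{MMMM,HMMT}. The argument for $w = v$ is taken from \cite[Sec.~3]{NNT}, where the remaining statements are obtained from bivariate polynomials. We obtain them by dividing by $T$ once more.

\begin{theorem}\label{thm:DM}
Let $P$ be regular or singular of degree $k \geq 2$. For every $v \in \R^k$, exactly one pencil in $\mathbb{DM}(P)$ satisfies (\ref{eq:ansatz}). It satisfies (\ref{eq:ansatz2}) with $w = v$ and is block-symmetric. In particular, $\dim \mathbb{DM}(P) = k$.
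\end{theorem}

\begin{proof}
Put $q = v^T\Phi_k$. If (\ref{eq:ansatz}) and (\ref{eq:ansatz2}) both hold, then $qP = \Psi^T \Lc \Psi = (w^T \Phi_k)P$, so $w = v$. By Theorem~\ref{thm:main} the solutions of (\ref{eq:ansatz}) are the pencils $v \otimes m + BM$. Such a pencil therefore lies in $\mathbb{DM}(P)$ if and only if
\begin{equation}\label{eq:N}
(\Psi^T B)\, M = N, \qquad \text{where } N = v^T \otimes P - q\, m .
\end{equation}
The matrix polynomial $N$ has degree at most $k$, and $N\Psi = qP - qP = 0$. Since $D$ is invertible, we can cancel the leading terms of $N$ one after another by left multiples of $T$. This long division gives
\[
N = a(\lambda)\, t + b(\lambda)\, M + r
\]
with $r$ constant and $a$, $b$ of degree less than $k$. By (\ref{eq:T}), $a\phi_k + r\Psi = 0$. As $r\Psi$ has degree less than $k$, we get $a = 0$ and then $r = 0$.

Since $M$ has full row rank, (\ref{eq:N}) now says $\Psi^T B = b$. This has exactly one solution: the block rows of $B$ are the coefficients of $b$ in the basis $\phi_{k-1}, \ldots, \phi_0$. Finally, block-transposition interchanges (\ref{eq:ansatz}) and (\ref{eq:ansatz2}) when $w = v$. Their unique common solution is therefore its own block-transpose.
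\end{proof}

The proof is also a construction of the block-symmetric pencils.

\begin{example}
Take the Chebyshev polynomials of the first kind, $k = 3$ and $v = e_3$. Then $q = 1$,
\[
T = \begin{bmatrix} 2\lambda & -1 & 0 \\ -\frac12 & \lambda & -\frac12 \\ 0 & -1 & \lambda \end{bmatrix} \otimes I_n, \qquad
N = [\, -2\lambda P_3 - P_2 \;\;\; P_3 - P_1 \;\;\; P - P_0 \,].
\]
Division gives $N = bM$ with $b = [\, 4P_3\phi_1 + 2P_2 \;\;\; 2P_3\phi_2 + 2P_2\phi_1 + P_3 + P_1 \,]$. Reading off the coefficients yields
\[
B = \begin{bmatrix} 0 & 2P_3 \\ 4P_3 & 2P_2 \\ 2P_2 & P_3 + P_1 \end{bmatrix},
\]
in agreement with \cite[Ex.~1]{FS}.
\end{example}

\section{The Eigenvalue Exclusion Theorem}\label{sec:excl}

For regular $P$, the next theorem is \cite[Thm.~6.7]{MMMM} in the monomial basis. It is derived for general bases in \cite[Thm.~4.1]{NNT} from the description of the kernel of a block B\'ezout matrix in \cite{LT}. One direction is \cite[Thm.~9]{FS}, and the first half of our proof starts as that one does. The singular case is proved with minimal indices in \cite[Thm.~6.1]{DDM} and \cite[Thm.~7]{FS}; see \cite{DN} for a detailed study of it. The two factorizations of Section~\ref{sec:main} suffice for all of these statements. The second half of the proof adapts the classical idea that a B\'ezout matrix intertwines two companion matrices, so that its kernel is an invariant subspace.

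\begin{theorem}[Eigenvalue Exclusion Theorem]\label{thm:excl}
Let $P$ be regular or singular of degree $k \geq 2$. Let $\Lc \in \mathbb{DM}(P)$ have ansatz vector $v$, and put $q(z) = v^T \Phi_k(z)$ for $z \in \C_\infty$. Then $\Lc$ is a linearization of $P$ if and only if $P(z)$ is invertible at every zero $z \in \C_\infty$ of $q$. In that case $P$ is regular and the linearization is strong.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:DM} and Corollary~\ref{cor:M2},
\begin{equation}\label{eq:two}
\Lc = WF = F^{\Bc}W', \qquad W = [\, v \otimes I_n \;\; B \,], \quad W' = \begin{bmatrix} v^T \otimes I_n \\ C \end{bmatrix}.
\end{equation}

Suppose that $q(z) = 0$ and $y^T P(z) = 0$ with $y \neq 0$. The vector $u = \Phi_k(z) \otimes y \neq 0$ satisfies $u^T(v \otimes I_n) = q(z)y^T = 0$, and $u^T\Lc(z) = 0$ by (\ref{eq:ansatz2}). Proposition~\ref{prop:left} gives $u^TW = 0$, so $u^T\Lc(\lambda) \equiv 0$. By (\ref{eq:ansatz2}), the map $h \mapsto \Phi_k \otimes h$ embeds the left nullspace of $P$ over $\C(\lambda)$ into that of $\Lc$. The constant vector $u$ is not in the image, since the last two blocks $\phi_1 h$ and $h$ cannot both be constant unless $h = 0$. So $\Lc$ has larger nullity than $P$ and is not a linearization.

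Conversely, suppose that $P(z)$ is invertible at all zeros of $q$. There is such a zero, because either $q(\infty) = 0$ or $q$ has degree $k - 1 \geq 1$. Hence $P$ is regular. Choose $s \in \C$ with $P(s)$ invertible. By (\ref{eq:ker}), applied to $P$ and $P^T$, both $F(s)$ and $F(s)^{\Bc}$ are invertible. So (\ref{eq:two}) shows that the complex kernels of $W$ and $W'$ have the same dimension $d$, and that $F(z)$ maps $\ker W'$ into $\ker W$ for all $z \in \C_\infty$.

If $d > 0$, this restriction of $F$ is a $d \times d$ pencil, so it fails to be invertible at some $z \in \C_\infty$. By (\ref{eq:ker}), $\ker W'$ then contains a vector $\Phi_k(z) \otimes x$ with $x \neq 0$ and $P(z)x = 0$. The first block row of $W'$ gives $q(z)x = 0$, contrary to the hypothesis. Thus $W$ is invertible, and Theorem~\ref{thm:lin} applies.
\end{proof}

In particular, for singular $P$ the space $\mathbb{DM}(P)$ contains no linearization of $P$.

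\section{A Note on Degree-Graded Bases}\label{sec:other}

Let $\phi_0, \phi_1, \ldots$ be polynomials over any field with $\deg \phi_j = j$, and let $P$ be an $n \times n$ matrix polynomial of degree $k \geq 2$ over that field. Expanding each $\lambda\phi_j$ in the basis gives
\[
\lambda \Phi_k = H\Phi_k + c\,\phi_k e_1
\]
with a constant $k \times k$ matrix $H$ and a scalar $c \neq 0$. Put
\[
T = \begin{bmatrix} t \\ M \end{bmatrix} = \big( \operatorname{diag}(c^{-1}, 1, \ldots, 1)(\lambda I_k - H) \big) \otimes I_n
\]
and define $F$ by (\ref{eq:F}). For the monic bases of \cite[Sec.~9]{FS}, this $F$ is the pencil denoted there by $G_\Phi^P$.

The pencil $T$ satisfies (\ref{eq:T}) and has an invertible leading coefficient. The latter also implies that $M(\lambda)$ has full row rank over the rational functions. No other property of $T$ was used for Theorem~\ref{thm:main}, Corollary~\ref{cor:M2} and Theorem~\ref{thm:DM}. These three results therefore hold in this setting with the same proofs.

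\section{Conclusion}\label{sec:concl}

For a square matrix polynomial of degree at least two in an orthogonal or degree-graded basis, division by the pencil of the recurrence solves the ansatz equation. The remainder and the first block column of the quotient are the coefficients of $v \otimes P(\lambda)$, and the other columns of the quotient are free. This is the characterization of $\mathbb{M}_1(P)$. A second division by the same pencil yields the existence, uniqueness and block-symmetry of the pencil in $\mathbb{DM}(P)$ with a given ansatz vector.

\end{document}
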